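# Distributed Online Convex Optimization with One Exchange per Round and No Gradient Variation in the Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization with smooth local losses whose average is strongly convex. For methods that use one gradient and one exchange of messages per round, the known horizon-free bounds on dynamic regret add a gradient variation term to the path length of the optimizer. We remove this term. Our algorithm sends one vector and one scalar per round, works on unknown time-varying networks, and bounds the regret of every agent. It also attains the squared path length up to a factor polylogarithmic in the gradient variation. The agents track their average gradient step at many precisions and combine the results by successive projections. Lower bounds show that, on large networks, the dependence on network size and mixing rate is optimal, as is the dependence on the condition number in one of our bounds.

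## I. INTRODUCTION

In distributed optimization, a group of agents minimizes a sum of private functions by exchanging messages with neighbors. In estimation, tracking and learning from streams, these functions change while the computation runs. The agents then have time for little communication before each decision.

Such problems are modeled by distributed online convex optimization. Static regret measures the decisions against one fixed point. Dynamic regret, the subject of this paper, measures them against the optimizer of each round, and is bounded in terms of how much the problem changes. For a single agent with smooth, strongly convex losses, it is of the order of the path length $P_T$ of the optimizers [3]. Bounds in the squared path length $S_T$ are also known [4]. The distributed bound of [5], for convex losses, grows with the horizon $T$ as well.

Zhang, Ravier, Zavlanos and Tarokh [1] used gradient tracking to obtain the horizon-free bound $O(1+P_T+V_T)$, where $V_T$ is the accumulated change of the local gradients. In [2] they reduced $V_T$ to a variation measured at the optimizers, and gave numerical evidence that it cannot be dropped from their bound. Similar terms appear in [6], [7]. The best bound we know with one exchange per round is due to Sharma and Rajawat [8]. It is the minimum of a bound of the above type and $O(1+S_T+H_T)$, where $H_T$ is the squared variation of the local gradients at the optimizers. All of these bounds can be linear in $T$ when the optimizer never moves, because local changes may cancel in the sum. Eshraghi and Liang [9] obtain $O(1+P_T)$ on compact domains, but they use order $\log t$ exchanges in round $t$.

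We show that one exchange per round is enough. With constants that depend on the network, the curvature and the gradient bounds, a single algorithm gives every agent the regret bounds
$$
O(1+P_T)\qquad\text{and}\qquad O\big((1+S_T)\,\mathrm{polylog}(2+H_T/S_T)\big).
$$
The first removes $V_T$ from the main theorem of [1]. The second replaces the linear dependence on $H_T$ in [8] by a polylogarithmic one. The algorithm does not know the horizon, the regularities or a gradient bound.

The difficulty is that a fixed amount of averaging leaves an error in every round, while more averaging delays the response to a change. We run all precisions together and let each agent select among them. A small displacement is then noticed late, but its cost per round is quadratic in its size, which pays for the delay. The selection follows the principle of Lepski's method and of intersecting confidence intervals [10], [11]. We also use dynamic average consensus [12], averaging spread over blocks of rounds [13], and Chebyshev acceleration [14]. The new step is a selection rule, with radii computed from the messages, that preserves the contraction of gradient descent at every precision simultaneously.

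Section II states the problem. Section III gives the algorithm and the regret bounds. Section IV tests the bounds against worst-case examples, and Section V concludes.

## II. Review and Preliminaries

There are $n$ agents. In round $t=0,\dots,T$, agent $i$ plays $x_{i,t}\in\mathbb R^d$, observes $\nabla f_{i,t}(x_{i,t})$, and exchanges one message with its neighbors. The starting points $x_{i,0}$ are given. Let $F_t=\frac1n\sum_i f_{i,t}$, with minimizer $x_t^*$. The dynamic regret of agent $i$ is
$$
R_{i,T}=\sum_{t=0}^T\big(F_t(x_{i,t})-F_t(x_t^*)\big).
$$
The regret in [1] is $\sum_iR_{i,T}$.

We write $|\cdot|$ for the Euclidean norm. For a stack $x=(x_1,\dots,x_n)$, set
$$
\|x\|^2=\frac1n\sum_i|x_i|^2,\qquad \bar x=\frac1n\sum_ix_i,\qquad x^\perp=x-\mathbf 1\bar x .
$$
Matrices carry the spectral norm, and $J=\frac1n\mathbf 1\mathbf 1^\top$. The letters $C,c$ denote positive absolute constants.

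Let $\delta_0=\max_i|x_{i,0}-x_0^*|$ and $\delta_t=|x_t^*-x_{t-1}^*|$ for $t\ge1$. Let $g_t^*=(\nabla f_{i,t}(x_t^*))_i$, which has mean zero, and put $g_t^*=0$ for $t<0$. Our regularities are
$$
P_T=\sum_{t=0}^T\delta_t,\qquad S_T=\sum_{t=0}^T\delta_t^2,\qquad H_T=\sum_{t=0}^T\|g_t^*-g_{t-1}^*\|^2,\qquad \zeta=\max_{t\le T}\|g_t^*\|.
$$
They include the initial error, so our bounds need no additive constant.

**Assumption II.1.** Each $f_{i,t}$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.

**Assumption II.2.** Each $F_t$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Lemma II.3.** Let $\phi$ be convex and $L$-smooth, with minimum value $\phi(x^*)=0$. Then, for all $x,x'$,
$$
|\nabla\phi(x)|^2\le2L\phi(x),\qquad
\phi(x)+\frac{|\nabla\phi(x)|^2}{2L}\le\langle\nabla\phi(x),x-x^*\rangle,\qquad
\phi(x')\le2\phi(x)+L|x'-x|^2 .
$$

The first two inequalities are cases of [16, Theorem 2.1.5]. The third follows from the first, the quadratic upper bound on $\phi$, and Young's inequality.

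**Assumption II.4.** In round $t$, agent $i$ hears agent $j$ when $(W_t)_{ij}>0$. Each $W_t$ is doubly stochastic and satisfies $\|W_t-J\|\le\sigma$, where $0<\sigma<1$.

Put $\rho=10^{-6}n^{-2}\kappa^{-3}$. We divide time into *frames* of $B$ rounds, so that in one frame the agents can multiply a stack by a matrix $M$ with
$$
MJ=JM=J,\qquad \|M-J\|\le\rho. \tag{1}
$$
We call this *mixing* the stack. The product of the matrices $W_t$ in the frame satisfies (1) with
$$
B=\left\lceil\frac{\log(1/\rho)}{1-\sigma}\right\rceil. \tag{2a}
$$
If $W_t=W$ is fixed and symmetric, as in [1], we instead use $M=\mathsf T_B(W/\sigma)/\mathsf T_B(1/\sigma)$. Here $\mathsf T_B$ is the Chebyshev polynomial, applied through its three-term recurrence. Since $\mathsf T_B(1/\sigma)\ge\frac12e^{B\sqrt{1-\sigma}}$, it suffices to take
$$
B=\left\lceil\frac{\log(2/\rho)}{\sqrt{1-\sigma}}\right\rceil. \tag{2b}
$$

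## III. Algorithm and Performance Analysis

Two consecutive frames form a *block*. Block $k\ge0$ consists of the $K=2B$ rounds $I_k=\{kK,\dots,(k+1)K-1\}$.

The frames are shared among *levels* $\ell=0,1,2,\dots$. In block $k=2^j(2h+1)\ge1$, the first frame belongs to level $0$ and the second to level $2^j+(h\bmod 2^j)$. A level with $2^j\le\ell<2^{j+1}$ therefore owns the second frames of one residue class of blocks modulo $2^{2j+1}$. For such a level set $E_\ell=2^{\ell+2j+1}$, and set $E_0=1$.

*Epoch* $m$ of level $\ell$ consists of blocks $mE_\ell,\dots,(m+1)E_\ell-1$. The level owns exactly $2^\ell$ frames in each epoch $m\ge1$. Its precision and latency are
$$
\rho_\ell=\rho^{2^\ell},\qquad D_\ell=2E_\ell\le4(\ell+1)^22^\ell\le8^{2^\ell}. \tag{3}
$$
The latencies increase with $\ell$.

---

**Algorithm 1: Gradient tracking at many precisions (agent $i$)**

Initialize $\xi_i^{-1}=0$ and $y_i^{\ell,0}=0$ for all $\ell$.

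1. **Decision.** Level $\ell$ is *active* in block $k$ if $k\ge D_\ell$. Its *current ball* is the one produced by step 3 in epoch $\lfloor k/E_\ell\rfloor-1$. Starting from $x_{i,0}$, project successively onto the current balls of the active levels, from the highest level down to level $0$. Play the result $x_i^k$ throughout block $k$.

2. **Local step.** At the end of block $k$, set
$$
\xi_i^k=x_i^k-\frac1{KL}\sum_{t\in I_k}\nabla f_{i,t}(x_i^k).
$$

3. **Tracking.** At the start of epoch $m\ge1$ of level $\ell$, set
$$
z_i^{\ell,m}=y_i^{\ell,m-1}+\xi_i^{mE_\ell-1}-\xi_i^{(m-1)E_\ell-1}.
$$
Mix the pair $(z_i^{\ell,m},|z_i^{\ell,m}|^2)$ successively in the $2^\ell$ frames that the level owns in this epoch. Call the result $(y_i^{\ell,m},\psi_i^{\ell,m})$. The epoch produces the closed ball with center $y_i^{\ell,m}$ and radius
$$
7\rho_\ell\sqrt{n\kappa\big(\psi_i^{\ell,m}-|y_i^{\ell,m}|^2\big)}.
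$$

---

Each message has $d+1$ entries. A level stores nothing before block $E_\ell\ge2^\ell$, so an agent holds $O(\log(t+2))$ vectors in round $t$. The only parameters are $L,\mu,n,\sigma$.

Assumptions II.1, II.2 and II.4 hold throughout this section. For the analysis, continue the run forever with $f_{i,t}=f_{i,T}$ for $t>T$. Define
$$
a_k=\frac1K\sum_{t\in I_k}x_t^*,\qquad b^k=\frac1K\sum_{t\in I_k}g_t^*,\qquad p_k=\sum_{t\in I_k}\delta_t,\qquad \beta_k=\frac{\|b^k-b^{k-1}\|}{L}.
$$
The *tracking error* is $e_k=\max_i|x_i^k-a_k|$. All sequences vanish at negative indices. We have
$$
\|p\|_1=P_T,\qquad \|p\|_2^2\le KS_T,\qquad \beta_k\le\frac{2\zeta}L,\qquad \|\beta\|_2^2\le\frac{KH_T}{L^2}. \tag{4}
$$
For the last inequality, write $b^k-b^{k-1}=\frac1K\sum_{t\in I_k}(g_t^*-g_{t-K}^*)$, expand each difference into $K$ increments, and apply Cauchy–Schwarz. The triangle inequality gives, for $t\in I_k$ and $0\le s\le k$,
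$$
|x_t^*-a_k|\le p_k,\qquad |a_s-a_k|\le\sum_{j=s}^kp_j,\qquad |x_{i,0}-a_k|\le\sum_{j=0}^kp_j. \tag{5}
$$

If level $\ell$ is active in block $k$, put $m=\lfloor k/E_\ell\rfloor-1$. Define its *sample block* and its *network error* by
$$
s_\ell(k)=mE_\ell-1,\qquad \epsilon_{\ell,k}=\eta_\ell\|(z^{\ell,m})^\perp\|,\qquad\text{where }\eta_\ell=10\rho_\ell\sqrt{n\kappa}.
$$
Then $\max\{0,k-D_\ell\}\le s_\ell(k)<k$. For an inactive level set $\epsilon_{\ell,k}=0$. We first show that every ball contains the exact average step, well inside its boundary.

**Lemma III.1.** Let level $\ell$ be active in block $k$, and let $s=s_\ell(k)$. The center $y_i$ and radius $r_i$ of the current ball of any agent satisfy
$$
21\kappa|y_i-\bar\xi^s|^2\le r_i^2,\qquad |y_i-\bar\xi^s|+r_i\le\epsilon_{\ell,k}.
$$

*Proof.* Write $z=z^{\ell,m}$ and $V=\|z^\perp\|$. Mixing preserves means, so induction on $m$ gives $\bar z=\bar\xi^s$. By (1), the product $M$ of the mixing matrices of the epoch satisfies $\|M-J\|\le\rho_\ell$. Hence $|y_i-\bar z|\le\sqrt n\,\rho_\ell V$, and every entry of $M$ lies in $[\frac1{2n},\frac3{2n}]$. It follows that
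$$
\psi_i-|y_i|^2=\min_{x}\sum_jM_{ij}|z_j-x|^2\in\Big[\frac{V^2}2,\frac{3V^2}2\Big].
$$
Thus $21n\kappa\rho_\ell^2V^2\le r_i^2\le81n\kappa\rho_\ell^2V^2$, which gives both claims. ∎

Next we show that the average step contracts even when the agents disagree. Let $\Delta_k$ be the mean of $F_t(x_i^k)-F_t(x_t^*)$ over all agents $i$ and all $t\in I_k$.

**Lemma III.2.** For every $k\ge0$,
$$
\|(\xi^k)^\perp+b^k/L\|\le e_k+p_k, \tag{6}
$$
$$
|\bar\xi^k-a_k|^2\le e_k^2+p_k^2-\frac{\Delta_k}{5L}, \tag{7}
$$
$$
|\bar\xi^k-a_k|\le\Big(1-\frac1{20\kappa}\Big)e_k+p_k. \tag{8}
$$

*Proof.* Fix $t\in I_k$ and let
$$
\phi_j(x)=f_{j,t}(x)-f_{j,t}(x_t^*)-\langle\nabla f_{j,t}(x_t^*),x-x_t^*\rangle .
$$
These functions satisfy the hypotheses of Lemma II.3, and their mean is $F_t-F_t(x_t^*)$. Put
$$
u_j=x_j^k-x_t^*,\qquad w_j=u_j-\frac1L\nabla\phi_j(x_j^k),\qquad X=\frac2{nL}\sum_j\phi_j(x_j^k).
$$
The first two inequalities of Lemma II.3 give $\|u-w\|^2\le X$ and $\|w\|^2\le\|u\|^2-X$. Let $\Delta=n^{-2}\sum_{i,j}\phi_j(x_i^k)$ be the mean regret in round $t$. The third inequality gives
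$$
\frac\Delta L\le X+2\|u^\perp\|^2\le5X+4\|w^\perp\|^2 .
$$
Strong convexity gives $\Delta\ge\frac\mu2\|u\|^2$. Therefore
$$
|\bar w|^2=\|w\|^2-\|w^\perp\|^2\le\|u\|^2-\frac\Delta{5L}\le\Big(1-\frac1{10\kappa}\Big)\|u\|^2 .
$$
Now average over $t\in I_k$. The average of $w$ is $\xi^k-\mathbf 1a_k+b^k/L$. By (5), the average of $\|u\|^2$ is at most $e_k^2+p_k^2$. Jensen's inequality yields (6)–(8). ∎

The regret can now be expressed through the tracking error and the network error of level $0$.

**Lemma III.3.** For every agent,
$$
R_{i,T}\le CKL\Big(\|p\|_2^2+\|e\|_2\|p\|_2+\sum_ke_k\min\{e_k,\epsilon_{0,k}\}\Big).
$$

*Proof.* Write $\chi_k=\min\{e_k,\epsilon_{0,k}\}$ and $\pi_k=p_{k-2}+p_{k-1}+p_k$. For $k\ge2$ the last projection is at level $0$. By Lemma III.1, all decisions in block $k$ lie within $\epsilon_{0,k}$ of $\bar\xi^{k-2}$. Consequently
$$
e_k\le|\bar\xi^{k-2}-a_{k-2}|+\pi_k+\chi_k .
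$$
Use $e^2-x^2\le2e(e-x)$ and (7) to obtain
$$
\frac{\Delta_{k-2}}{5L}\le e_{k-2}^2-e_k^2+p_{k-2}^2+2e_k\pi_k+2e_k\chi_k .
$$
No level is active in blocks $0$ and $1$, so $e_0^2+e_1^2\le3\|p\|_2^2$ by (5). Summing over $k$ gives
$$
\frac1{5L}\sum_k\Delta_k\le4\|p\|_2^2+6\|e\|_2\|p\|_2+2\sum_ke_k\chi_k .
$$
By Lemma II.3 applied to $F_t-F_t(x_t^*)$, the regret of agent $i$ in block $k$ is at most $K(2\Delta_k+L\max_j|x_i^k-x_j^k|^2)$. The maximum is at most $4\chi_k^2\le4e_k\chi_k$ for $k\ge2$, and at most $4e_k^2$ for $k=0,1$. Summing proves the claim. ∎

The next lemma is the main step. A *kernel* is a nonnegative summable sequence indexed by $0,1,2,\dots$, and its *mass* is its sum. We write $*$ for convolution and compare sequences entrywise. Set
$$
\omega_\ell=\frac{4^{-2^\ell}}{n\kappa}.
$$

**Lemma III.4.** For every $\ell\ge0$ there are kernels $\Phi_\ell$ and $\Psi_\ell$, of masses at most $505\kappa D_\ell$ and $2\omega_\ell$, such that
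$$
e\le\Phi_\ell*p+\Psi_\ell*\beta .
$$

*Proof.* Fix $\ell$ and write $D=D_\ell$, $E=E_\ell$, $\epsilon_k=\epsilon_{\ell,k}$. Let $\theta=1/(20\kappa)$ and $q=1-\theta/2$. Let $\mathsf s$ be the kernel $(1,1,0,\dots)$.

*Step 1: one projection.* If $x'$ is the projection of $x$ onto the ball with center $y$ and radius $r$, then for every point $a$,
$$
|x'-a|^2\le\max\{|x-a|^2,\ |y-a|^2-r^2\}. \tag{9}
$$
This is clear if $x$ is in the ball. Otherwise $x'=(1-\alpha)x+\alpha y$ with $\alpha\in(0,1]$ and $(1-\alpha)|x-y|=r$. Then
$$
|x'-a|^2=(1-\alpha)|x-a|^2+\alpha\big(|y-a|^2-r|x-y|\big),
$$
and $|x-y|\ge r$ gives (9).

For the current ball of any active level, with sample block $s$, Young's inequality and Lemma III.1 give
$$
|y-a_k|^2-r^2\le(1+\theta)|\bar\xi^s-a_k|^2+21\kappa|y-\bar\xi^s|^2-r^2\le(1+\theta)|\bar\xi^s-a_k|^2. \tag{10}
$$
The network error of that level does not appear on the right.

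*Step 2: a recursion.* Suppose $k\ge D$. After the projection at level $\ell$, the agent's point is within $|\bar\xi^{s_\ell(k)}-a_k|+\epsilon_k$ of $a_k$, whatever the higher levels did. Apply (9) and (10) to the remaining projections. This gives
$$
e_k\le\sqrt{1+\theta}\,\max_{\ell'\le\ell}|\bar\xi^{s_{\ell'}(k)}-a_k|+\epsilon_k .
$$
By (5) and (8), for $0\le s<k$,
$$
|\bar\xi^s-a_k|\le(1-\theta)e_s+2\sum_{j=s+1}^k(\mathsf s*p)_j .
$$
Put $f=3\,\mathsf s*p+\epsilon$. Since $\sqrt{1+\theta}\,(1-\theta)\le q$, we obtain
$$
e_k\le qe_s+\sum_{j=s+1}^kf_j\qquad\text{for some }s\text{ with }\max\{-1,k-D\}\le s<k. \tag{11}
$$
If $k<D$, only levels below $\ell$ can be active. Apply (9) and (10) to all projections, and bound the starting point by (5). This gives (11) again, where the choice $s=-1$ accounts for the starting point.

Let $\Gamma_j=q^{j/D-1}$. For $s$ as in (11), we have $q\Gamma_{s-j}\le\Gamma_{k-j}$ when $j\le s$, and $1\le\Gamma_{k-j}$ when $s<j\le k$. Induction on $k$ therefore gives
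$$
e\le\Gamma*f,\qquad \|\Gamma\|_1\le\frac D{q(1-q)}\le42\kappa D. \tag{12}
$$

*Step 3: the network error.* Let $V_m=\|(z^{\ell,m})^\perp\|$, with $V_0=0$, and let $\nu_j=\|(\xi^j-\xi^{j-1})^\perp\|$. The tracking update gives
$$
V_m\le\rho_\ell V_{m-1}+\sum_{j=(m-1)E}^{mE-1}\nu_j .
$$
Suppose $k$ is in epoch $m+1$ and $j$ is in epoch $m-1-h$, with $h\ge0$. Then $k-j<(h+3)E$. In the unrolled recursion, $\nu_j$ thus has weight $\rho_\ell^h\le2^{-h}\le8\cdot2^{-(k-j)/E}$. Also $\nu\le\mathsf s*(e+p)+\beta$ by (6). With $\Theta_j=8\eta_\ell2^{-j/E}$, we conclude that
$$
\epsilon\le\Theta*\big(\mathsf s*(e+p)+\beta\big),\qquad \|\Theta\|_1\le8\eta_\ell D. \tag{13}
$$
By (3) and the choice of $\rho$,
$$
42\kappa D\,\|\Theta\|_1\le3360\,\kappa^{3/2}n^{1/2}(64\rho)^{2^\ell}\le\omega_\ell\le\frac14. \tag{14}
$$

*Step 4: closing the loop.* The kernel $\Omega=\Gamma*\Theta*\mathsf s$ has mass at most $1/2$. By (12) and (13),
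$$
e\le(3\,\Gamma*\mathsf s+\Omega)*p+\Gamma*\Theta*\beta+\Omega*e .
$$
Substitute this inequality into itself repeatedly. The remainder $(\Omega^{*h}*e)_k$ is at most $2^{-h}\max_{j\le k}e_j$, which tends to zero. The kernel $\sum_{h\ge0}\Omega^{*h}$ has mass at most $2$. Convolving it with $3\,\Gamma*\mathsf s+\Omega$ and with $\Gamma*\Theta$ gives $\Phi_\ell$ and $\Psi_\ell$. ∎

Lemma III.4 holds for all levels on the same run. We may therefore use a different level for each size of error. Put $\lambda_*=\zeta/(n\kappa L)$.

**Lemma III.5.** For all $\lambda\ge\lambda_*$ and $\ell\ge0$,
$$
\sum_ke_k\min\{e_k,\lambda\}\le C\kappa\lambda P_T, \tag{15}
$$
$$
\|e\|_2^2\le C\big(\kappa^2KS_T+\kappa\lambda_*P_T\big), \tag{16}
$$
$$
\|e\|_2^2\le CK\big(\kappa^2D_\ell^2S_T+\omega_\ell^2H_T/L^2\big). \tag{17}
$$

*Proof.* Inequality (17) follows from Lemma III.4, Young's convolution inequality and (4).

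Let $\lambda_\ell=4^{1-2^\ell}\lambda$, which decreases from $\lambda$ to $0$. By (4), $\Psi_\ell*\beta\le4\omega_\ell\zeta/L\le\lambda_\ell$. Hence
$$
(e-\lambda_\ell)_+\le\Phi_\ell*p,\qquad\text{so}\qquad\sum_k(e_k-\lambda_\ell)_+\le505\kappa D_\ell P_T .
$$
For $x\ge0$ we have $x\min\{x,\lambda\}\le2\int_0^\lambda(x-u)_+\,du$. Splitting the integral at the points $\lambda_\ell$ gives
$$
\sum_ke_k\min\{e_k,\lambda\}\le1010\,\kappa P_T\sum_{\ell\ge0}\lambda_\ell D_{\ell+1}.
$$
The first bound on $D_\ell$ in (3) shows that the series is at most $C\lambda$. This proves (15).

For (16), take $\lambda=\lambda_*$ and use $x^2\le(x-\lambda)_+^2+2x\min\{x,\lambda\}$. The first terms sum to at most $\|\Phi_0*p\|_2^2\le C\kappa^2KS_T$, and (15) bounds the rest. ∎

**Theorem III.6.** Let Assumptions II.1, II.2 and II.4 hold. Let $B$ be given by (2a), or by (2b) for a fixed symmetric network. For every agent $i$ and every $T$, Algorithm 1 satisfies the following bounds.

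**(a)** If $|\nabla F_t(x_{i,t})|\le G$ for all $t\le T$, then
$$
R_{i,T}\le CB\Big(\kappa G+\frac\zeta n\Big)P_T .
$$

**(b)** With no gradient bound,
$$
R_{i,T}\le C\left(\kappa B^2LS_T+\min\Big\{\frac{B\zeta P_T}{n},\ \frac{B^2H_T}{n^2L}\Big\}\right).
$$

**(c)** If $S_T>0$ and $\Lambda=\log_2\big(2+H_T/(L^2S_T)\big)$, then
$$
R_{i,T}\le C\kappa^2B^2LS_T\,\Lambda^2(1+\log\Lambda)^4 .
$$

*Proof.* (a) Let $\lambda=\max\{G/L,\lambda_*\}$ and $h(x)=x\min\{x,\lambda\}$. By smoothness, convexity and (5), the regret in a round $t\le T$ of block $k$ is at most
$$
Lh(e_k+p_k)\le4Lh(e_k)+4L\lambda p_k .
$$
Sum over the rounds and apply (15).

(b) For $\ell=0$, (14) gives $\|\Theta\|_1\le\omega_0/(84\kappa)$. By (13), we can therefore write $\epsilon_{0,k}\le\epsilon_k'+\epsilon_k''$ with nonnegative sequences satisfying
$$
\|\epsilon'\|_2\le\frac{\|e\|_2+\|p\|_2}\kappa,\qquad \epsilon_k''\le\lambda_*,\qquad \|\epsilon''\|_2\le\frac{\omega_0\|\beta\|_2}\kappa .
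$$
Lemma III.3, Cauchy–Schwarz and $\|e\|_2\|p\|_2\le\kappa\|p\|_2^2+\|e\|_2^2/\kappa$ now give
$$
R_{i,T}\le CKL\Big(\kappa KS_T+\frac{\|e\|_2^2}\kappa+\sum_ke_k\min\{e_k,\epsilon_k''\}\Big).
$$
By (15) and (16), the bracket is at most $C(\kappa KS_T+\kappa\lambda_*P_T)$. This gives the first branch of the minimum. The last sum is also at most $(\|e\|_2^2+\omega_0^2\|\beta\|_2^2)/\kappa$. Then (4) and (17) with $\ell=0$ give the second branch.

(c) Smoothness and (5) give $R_{i,T}\le KL(\|e\|_2^2+\|p\|_2^2)$. Apply (17) with $\ell=\lceil\log_2\Lambda\rceil$. For this level, $\omega_\ell^2H_T/L^2\le2^{-\Lambda}H_T/L^2\le S_T$ and $D_\ell\le C\Lambda(1+\log\Lambda)^2$. ∎

**Remark III.7.** The Lipschitz assumption of [1] has to be read on a region containing the decisions and the optimizers, since a strongly convex function is not Lipschitz on $\mathbb R^d$. It then bounds both $G$ and $\zeta$. In the notation of [1], part (a) improves
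$$
O(C_1+C_2+C_3+\mathcal P_T+\mathcal V_T)\qquad\text{to}\qquad O(C_1+C_2+\mathcal P_T).
$$
No condition on the decisions is needed if the increments $\delta_t$ and the gradients at the optimizers are bounded, as in [2]. In that case $S_T=O(P_T)$, and part (b) gives $O(P_T)$. If $P_T=0$, the regret is exactly zero, however the local losses change.

**Remark III.8.** The last property is impossible for linear methods that know only the mixing rate. Take $n=2$, zero starting points, losses $\frac L2(x-c_{i,t})^2$ and $W=J+\alpha(I-J)$ with $\alpha\in[0,\sigma]$. A method such as that of [1] plays $x_t=\sum_{s<t}\mathsf q_{t,s}(W)c_s$, with polynomials $\mathsf q_{t,s}$ that do not depend on $\alpha$. Zero regret for all mean-zero stacks $c_s$ forces every $\mathsf q_{t,s}$ to vanish on $[0,\sigma]$, and hence identically. Such a method never moves.

We close this section with a comment on the network. The proof uses only (1), so it also covers networks that are connected only over windows of time, provided each frame mixes to accuracy $\rho$. On a known fixed graph, the network error can alternatively be eliminated by exact averaging along a spanning tree or by finite-time consensus [15]. Algorithm 1 needs no such structure and no agent identifiers.

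## IV. Worst-Case Examples

We assess Theorem III.6 through lower bounds rather than simulations. The algorithms in this section may know the network and send messages of any size. They start at $0$ and observe one local gradient per round, at the point played.

The constructions combine a resisting oracle [17] with the separation of two groups of agents, as in [14], [18], [20]. Madden, Becker and Dall'Anese [19] gave a moving hard instance for a single agent. Logarithmic factors in communication lower bounds for static problems appear in [21].

Throughout, let $63/64\le\sigma<1$ and $n\ge\max\{\kappa,(1-\sigma)^{-2}\}$. Each statement holds for time-varying networks with $B$ from (2a), and for fixed symmetric networks with $B$ from (2b).

**Lemma IV.1.** There are an integer $Q\in[cB,B]$ and disjoint sets of agents $U\ne\emptyset$ and $Z$, with $|Z|\ge n/2$, such that each of the following holds on some network satisfying Assumption II.4.

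1. For every $k\ge0$, observations of $U$ in rounds $t\ge kQ$ cannot influence decisions of $Z$ in rounds $t<(k+1)Q$.
2. Observations of $Z$ cannot influence decisions of $U$ in rounds $t<Q$.

*Proof.* Since $\kappa\le n$, we have $\log(2/\rho)\le C\log n$.

*Time-varying networks.* Let $Q=\lfloor\log n/(16(1-\sigma))\rfloor$ and $\vartheta=(2\sigma-1)^2$. Choose nested sets $U_0\subset\dots\subset U_Q$ with $|U_Q|=\lfloor n/2\rfloor$ and $|U_j|=\lfloor\vartheta|U_{j+1}|\rfloor$. We have $\vartheta\ge e^{-8(1-\sigma)}$ and $1-\vartheta\ge3(1-\sigma)$. Hence
$$
|U_0|>\vartheta^Q\lfloor n/2\rfloor-\frac1{1-\vartheta}\ge\frac{\sqrt n}3-\frac1{3(1-\sigma)}\ge0 .
$$
Let $\Pi_j$ average separately over $U_j$ and over its complement. Then $\Pi_j-J=\varphi_j\varphi_j^\top$, where $\varphi_j$ is the centered indicator of $U_j$, scaled to unit length. Moreover,
$$
\langle\varphi_j,\varphi_{j+1}\rangle=\sqrt{\frac{|U_j|(n-|U_{j+1}|)}{|U_{j+1}|(n-|U_j|)}}\le\sqrt\vartheta .
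$$
So $W^{(j)}=\frac12(\Pi_j+\Pi_{j+1})$ satisfies $\|W^{(j)}-J\|\le\frac12(1+\sqrt\vartheta)=\sigma$. It has no edge between $U_j$ and the complement of $U_{j+1}$.

Take $U=U_0$ and let $Z$ be the complement of $U_Q$. Repeating $W^{(0)},\dots,W^{(Q-1)}$ periodically gives property 1. The reverse order gives property 2.

*Fixed networks.* Let $h=\lfloor1/(8\sqrt{1-\sigma})\rfloor$ and $Q=h\lfloor\log_2(n/(2h))\rfloor$. Form layers $0,\dots,Q$. For $j<Q$, layer $j$ has $n_j=2^{\lfloor j/h\rfloor}$ agents, and layer $Q$ has the remaining $n_Q\ge n/2$. Give weight $1/(4n_{j+1})$ to each pair of agents in layers $j$ and $j+1$. Spread the remaining weight of each row uniformly over its own layer.

The resulting $W$ is symmetric and annihilates vectors that sum to zero on each layer. For a vector $x$ with value $x_j$ on layer $j$,
$$
\mathcal D:=x^\top(I-W)x=\frac14\sum_{j<Q}n_j(x_j-x_{j+1})^2\le x^\top x .
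$$
Thus $W\succeq0$. Now shift $x$ by a constant so that $x_Q=0$, which leaves $\mathcal D$ unchanged. For $j<Q$ we have $n_0+\dots+n_j\le2hn_j$. Summation by parts and Cauchy–Schwarz give
$$
x^\top x=\sum_{j<Q}(n_0+\dots+n_j)(x_j^2-x_{j+1}^2)\le8h\sqrt{\mathcal D\,x^\top x}.
$$
Centering $x$ can only reduce $x^\top x$, so the spectral gap is at least $1/(64h^2)\ge1-\sigma$. Let $U$ and $Z$ be the first and last layers. They are at distance $Q$, so both properties hold. ∎

**Theorem IV.2.**

**(a)** Let $\kappa=d=1$ and $T\ge B$. Suppose an algorithm has zero regret whenever $P_T=0$. On some network, when every loss equals $\frac L2(x-1)^2$, we have $P_T=1$ and some agent has $R_{i,T}\ge cBL$.

**(b)** Let $\kappa\ge40$, $T\ge(\kappa B)^2$ and $d\ge3n(T+1)$. On some network, every deterministic algorithm admits losses satisfying Assumptions II.1 and II.2, with $S_T>0$, such that every agent has
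$$
R_{i,T}\ge c\Big(\kappa B^2LS_T+\frac{B\zeta P_T}{\sqrt n}\Big).
$$

*Proof.* (a) Use property 2 of Lemma IV.1. Consider a second instance in which the losses of $Z$ are centered at $-(n-|Z|)/|Z|$ instead of $1$. Its optimizer is $0$, so $P_T=0$ and all agents play $0$. An agent in $U$ cannot distinguish the two instances during the first $Q$ rounds. On the original instance its regret is therefore at least $QL/2$.

(b) Use property 1, and call the rounds $kQ\le t<(k+1)Q$ *phase* $k$. Let $N=\lfloor\kappa/20\rfloor\ge2$ and $\gamma(s)=\min\{1,(1-s/N)_+\}$. We will choose orthonormal vectors $v_0,\dots,v_{T+N}$. For $t$ in phase $k$, define
$$
x_t^*=\sum_j\gamma(j-t/Q)v_j,\qquad o_k=\sum_{j<k}v_j,\qquad w_t=x_t^*-o_k .
$$
Then $w_t$ lies in the span of $v_k,\dots,v_{k+N}$, with $\langle w_t,v_k\rangle=1$ and $|w_t|^2\le N+1$. Let $A_t$ be the orthogonal projector onto the orthogonal complement of $w_t$. Set
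$$
f_{i,t}(x)=
\begin{cases}
\frac L4\big(|A_t(x-o_k)|^2+\langle v_k,x\rangle^2\big), & i\in Z,\\[2pt]
-\frac{L|Z|}{2|U|}\langle v_k,x\rangle, & i\in U,\\[2pt]
0,&\text{otherwise.}
\end{cases}
$$

These losses are convex and $L$-smooth. Their gradients at $x_t^*$ sum to zero, and $\zeta\le L\sqrt n/2$. To check strong convexity, write a vector as $x=\alpha w_t/|w_t|+A_tx$. Taking the inner product with $v_k$ gives $\alpha^2\le2(N+1)(\langle v_k,x\rangle^2+|A_tx|^2)$. Hence
$$
|x|^2\le5N\big(\langle v_k,x\rangle^2+|A_tx|^2\big).
$$
Since $|Z|\ge n/2$, the function $F_t$ is strongly convex with modulus $L/(20N)\ge\mu$.

To choose the vectors, run the algorithm with modified answers. In phase $k$, an agent of $Z$ that plays $x$ receives $\frac L2(x-o_k)$. All other agents receive their true gradients. By property 1, the vectors $v_0,\dots,v_{k-1}$ determine all decisions before phase $k$, and also the decisions of $Z$ in phase $k$. Choose $v_k$ orthogonal to these decisions and to $v_0,\dots,v_{k-1}$. After the last phase, choose the remaining vectors orthogonal to all decisions and to all earlier vectors. The dimension is large enough for these choices.

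A decision $x$ of $Z$ in phase $k$ is now orthogonal to every $v_j$ with $j\ge k$. Its true gradient is therefore $\frac L2(x-o_k)$, and the modified run is the true run.

Every decision in phase $k$ is orthogonal to all $v_j$ with $j>k$. Thus
$$
|x_{i,t}-x_t^*|^2\ge\sum_{j=1}^{N-1}(j/N)^2\ge\frac N8,\qquad\text{so}\qquad R_{i,T}\ge\frac{LT}{320}.
$$
In each round, at most $N+1$ coordinates of $x_t^*$ change, each by at most $1/(NQ)$. Also $\delta_0^2\le2N$ and $T\ge N^2Q^2$. It follows that
$$
S_T\le\frac{4T}{NQ^2},\qquad P_T\le\sqrt{(T+1)S_T}\le\frac{2T}Q .
$$
Since $N\ge\kappa/40$ and $Q\ge cB$, both $\kappa B^2LS_T$ and $B\zeta P_T/\sqrt n$ are at most $CLT$. ∎

In part (a), the gradients between the starting point and the optimizer have size at most $L$. The factor $B$ in Theorem III.6(a) is therefore necessary. In part (b), the regret exceeds the second term of Theorem III.6(b) by a factor of order $\sqrt n$. For large $n$, the coefficient $\kappa B^2L$ in that bound is thus optimal up to an absolute constant, jointly in $\kappa$, $n$ and $\sigma$.

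## V. CONCLUSIONS

With one gradient and one short message per round, the dynamic regret of distributed smooth, strongly convex optimization can be bounded by the path length of the optimizer, with no gradient variation term. The same algorithm attains the squared path length up to a polylogarithmic factor. Both results hold for every agent on unknown time-varying networks.

Our analysis concerns unconstrained problems in exact arithmetic, as does that of [1], and does not cover the constrained setting of [9]. The lower bound involving $\kappa$ applies to deterministic algorithms in high dimension. We do not know the best dependence on $\kappa$ in parts (a) and (c) of Theorem III.6, or whether the logarithmic factors in part (c) can be removed with messages of this size.
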